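# A Short Proof of the Convergence Theorem for the Augmented Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented conjugate gradient method of Erhel and Guyomarc'h solves a symmetric positive definite system $Ax=b$ by reusing a Krylov subspace from an earlier system. Let $H$ be the $A$-orthogonal projection onto the $A$-orthogonal complement of that subspace. Their main result says that, in exact arithmetic, the residuals span the Krylov subspaces of $H^*AH$, and that the error obeys the classical conjugate gradient bound, with the ratio of the extreme nonzero eigenvalues of $H^*AH$ as condition number. We prove both statements directly from the recurrences. The error bound, with its exact rate and constant, comes from comparing one weighted sum of the errors with the same sum taken with alternating signs. The proof needs no auxiliary iteration, minimization principle, or polynomial approximation.

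**Key words.** conjugate gradient, augmented Krylov subspace, deflation, error bound

**AMS subject classifications.** 65F10, 65F35

## 1. Introduction

We consider two linear systems
$$Ay=c,\qquad Ax=b,$$
which share a symmetric positive definite matrix $A$ of order $N$ and are solved one after the other. Running the conjugate gradient method (CG) on the first produces a basis of a Krylov subspace $\mathcal K_m(A,s_0)$. The augmented method AugCG of Erhel and Guyomarc'h [5] keeps the residuals of the second system orthogonal to this subspace, at the price of one extra term in the recurrence. Our purpose is to give a simpler proof of their main result, [5, Theorem 4.5], and of the resulting error bound, [5, Corollary 4.6].

**1.1. The result.** Let $H$ be the $A$-orthogonal projection onto $\mathcal K_m(A,s_0)^{\perp_A}$. In exact arithmetic, the residuals $r_k$ and errors $e_k$ of AugCG satisfy
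$$\operatorname{Span}(r_0,\dots,r_k)=\mathcal K_k(H^*AH,r_0),\tag{1.1}$$
$$\|e_k\|_A\le 2\left(\frac{\sqrt{\kappa_1}-1}{\sqrt{\kappa_1}+1}\right)^k\|e_0\|_A.\tag{1.2}$$
Moreover, the search space is the direct sum of $\mathcal K_m(A,s_0)$ and the subspace (1.1).

Two points of the original statement need care. First, $H^*AH$ is singular, so its condition number $\kappa_1$ must be formed from its nonzero eigenvalues. Second, the direct sum is marked as $A$-orthogonal in [5], which is false in general. It is orthogonal in the Euclidean sense, and it becomes $A$-orthogonal when $H$ is applied to the second summand. We prove both correct forms.

**1.2. Previous work.** The first proof in [5] establishes the orthogonality relations and places AugCG in a general theory of projection methods. It then represents the residuals by polynomials in two noncommuting variables and reduces these to one variable, which gives (1.1). The bound (1.2) is taken from classical CG theory.

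The shortest proof we know identifies the method with CG for a projected, semidefinite system. This approach goes back to Nicolaides [12] and Dostál [4]. It is sketched in [5, section 4.3], developed by Saad, Yeung, Erhel, and Guyomarc'h [15], and put in a general framework in [7]. See [9] for CG on singular systems and [16, Appendix B] for a recent account.

The reduction itself is brief, but it ends by quoting the classical CG bound [2], which is (1.2) without augmentation. Written out in full, this proof has five parts:

1. the orthogonality relations of CG;
2. the identification of the two iterations and of their error norms;
3. the optimality of the CG iterate over a Krylov subspace;
4. the passage to a polynomial approximation problem on the nonzero spectrum;
5. the construction of shifted Chebyshev polynomials, with their bound on the spectral interval and their value at the origin.

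There are also analyses of plain CG without polynomials [11, 10, 3], [1, section 5]. For condition number $\kappa$, the potential function arguments of Karimi and Vavasis [10] and of Diakonikolas and Orecchia [3] give the factors $(1+\kappa^{-1/2})^{-1}$ and $1-\kappa^{-1/2}$ per step for the squared error. The short argument in [1] halves the squared error every $O(\sqrt\kappa)$ steps. These three estimates have the right order, but they fall short of the factor in (1.2), whose square is about $1-4\kappa^{-1/2}$ for large $\kappa$.

**1.3. Contribution.** We keep part 1, proved for AugCG by a single induction, and replace parts 2–5 by one observation. The residuals are orthogonal, so changing signs in a combination of them does not change its length. The $A$-norm of the corresponding combination of errors therefore changes by a factor of at most $\sqrt{\kappa_1}$. For suitable weights, a geometric sum and Pythagoras' theorem turn this single inequality into (1.2). The identity (1.1) is not needed for the bound, and it follows separately from one line of equalities between subspaces.

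We have not seen this derivation of the bound elsewhere, even for plain CG, but its ingredients have precedents. The induction and the splitting of the error into conjugate steps are due to Hestenes and Stiefel [8]. The fact that only the last recycled vector matters comes from [13, 14, 5]. Forsythe and Straus [6] used sign changes to compare condition numbers under diagonal scaling. Our weights are, up to factors of two, values of Chebyshev polynomials at one point, although no property of these polynomials is used.

Section 2 fixes the hypotheses. Section 3 states the algorithm and proves the result. Section 4 treats conditioning and preconditioning, and section 5 concludes.

**1.4. Notation.** We write $(u,v)$ and $\|u\|$ for the Euclidean scalar product and norm of $\mathbb R^N$, and $\|u\|_A^2=(u,Au)$. A star denotes transposition. As in [5], $\mathcal K_k(C,v)=\operatorname{Span}(v,Cv,\dots,C^kv)$. Arithmetic is exact throughout.

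## 2. Background

From the first system we retain nonzero, pairwise $A$-orthogonal vectors $w_0,\dots,w_m$ such that $\operatorname{Span}(w_0,\dots,w_j)=\mathcal K_j(A,s_0)$ for $j\le m$. This is our only hypothesis on them. It is satisfied by the directions of CG with initial residual $s_0$ [8]. Put $W=(w_0,\dots,w_m)$ and $\mathcal W=\mathcal K_m(A,s_0)$. Then
$$Aw_j\in\mathcal W\qquad(j<m).\tag{2.1}$$
We assume $\mathcal W\ne\mathbb R^N$, since otherwise the initial guess below is already the solution.

DEFINITION 2.1. *Let $D=W^*AW$, $H=I-WD^{-1}W^*A$, and $B=H^*AH$. Let $\lambda$ and $\Lambda$ be the smallest and largest nonzero eigenvalues of the symmetric positive semidefinite matrix $B$, and let $\kappa_1=\Lambda/\lambda$.*

The matrix $H$ is the projection onto $\{u: Au\perp\mathcal W\}$ along $\mathcal W$. Since $H^*A=AH$, we have $B=AH$. Hence
$$Bu=0\ \text{ if }u\in\mathcal W,\qquad Bu=Au\ \text{ if }Au\perp\mathcal W.\tag{2.2}$$
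In an orthonormal eigenbasis of $B$ one sees that $\lambda(u,Bu)\le\|Bu\|^2\le\Lambda(u,Bu)$ for every $u$. With (2.2), this gives
$$\lambda\|u\|_A^2\le\|Au\|^2\le\Lambda\|u\|_A^2\qquad\text{if }Au\perp\mathcal W.\tag{2.3}$$

## 3. AugCG algorithm

**3.1. Recurrences and orthogonality.** The method is [5, Algorithm 3].

ALGORITHM 1. AUGCG.

> choose $x_{-1}$;
> $x_0=x_{-1}+WD^{-1}W^*(b-Ax_{-1})$; $\quad r_0=b-Ax_0$; $\quad p_0=Hr_0$;
> **for** $k=0,1,\dots$ **while** $r_k\ne0$ **do**
> $\qquad\alpha_k=(r_k,r_k)/(p_k,Ap_k)$;
> $\qquad x_{k+1}=x_k+\alpha_kp_k$;
> $\qquad r_{k+1}=r_k-\alpha_kAp_k$;
> $\qquad\beta_{k+1}=(r_{k+1},r_{k+1})/(r_k,r_k)$;
> $\qquad\mu_{k+1}=(r_{k+1},Aw_m)/(w_m,Aw_m)$;
> $\qquad p_{k+1}=r_{k+1}+\beta_{k+1}p_k-\mu_{k+1}w_m$;
> **end do**

The error $e_k=x-x_k$ satisfies $Ae_k=r_k$. Let
$$\mathcal R_k=\operatorname{Span}(r_0,\dots,r_k),\qquad\mathcal V_k=\mathcal W+\mathcal R_k,\qquad\mathcal V_{-1}=\mathcal W.$$
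The search space $\mathcal V_k$ is called $\mathcal K_{m,k}(A,s_0,r_0)$ in [5]. The formulas for the directions give $p_k-r_k\in\mathcal V_{k-1}$, and therefore
$$\mathcal V_k=\operatorname{Span}(w_0,\dots,w_m,p_0,\dots,p_k).\tag{3.1}$$

PROPOSITION 3.1. *Algorithm 1 does not break down, its step lengths $\alpha_k$ are positive, and*
$$r_k\perp\mathcal V_{k-1},\qquad Ap_k\perp\mathcal V_{k-1}.\tag{3.2}$$

*Proof.* The initialization gives $W^*r_0=0$ and $W^*Ap_0=0$. Suppose that (3.2) holds up to index $k$ and that $r_k\ne0$. Then $(r_k,p_k)=(r_k,r_k)>0$, so $p_k\ne0$ and $\alpha_k>0$. The vector $r_{k+1}=r_k-\alpha_kAp_k$ is orthogonal to $\mathcal V_{k-1}$ by (3.2), and to $p_k$ by the choice of $\alpha_k$. Thus $r_{k+1}\perp\mathcal V_k$.

The vectors listed in (3.1) are pairwise $A$-orthogonal. If $z$ is one of them other than $w_m$ and $p_k$, then $Az\in\mathcal V_k$, by (2.1) or by $\alpha_jAp_j=r_j-r_{j+1}$. Hence $(p_{k+1},Az)=(r_{k+1},Az)=0$. For the remaining two,
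$$\begin{aligned}(p_{k+1},Aw_m)&=(r_{k+1},Aw_m)-\mu_{k+1}(w_m,Aw_m)=0,\\ \alpha_k(p_{k+1},Ap_k)&=(r_{k+1},r_k-r_{k+1})+\beta_{k+1}(r_k,r_k)=0.\end{aligned}$$
Thus $Ap_{k+1}\perp\mathcal V_k$. ∎

The residuals are pairwise orthogonal and lie in $\mathcal W^\perp$, so the algorithm stops with $r_n=p_n=0$ at some $n\le N-m-1$. For $k\ge n$ we set $x_k=x$, $r_k=p_k=0$, and $\alpha_k=1$. The updates of $x_k$ and $r_k$ and the relations (3.1), (3.2) then hold for all $k\ge0$.

**3.2. The Krylov subspace.** We can now identify the span of the residuals.

THEOREM 3.2. *Under the hypotheses of section 2, for every $k\ge0$ we have $\mathcal R_k=\mathcal K_k(B,r_0)$ and*
$$\mathcal V_k=\mathcal W\overset{\perp}{\oplus}\mathcal K_k(B,r_0)=\mathcal W\overset{\perp_A}{\oplus}H\mathcal K_k(B,r_0).$$

*Proof.* By (2.2) and (3.2), $B$ vanishes on $\mathcal W$ and $Bp_j=Ap_j$. So (3.1) gives
$$B\mathcal R_k=B\mathcal V_k=\operatorname{Span}(Ap_0,\dots,Ap_k)=\operatorname{Span}(r_0-r_1,\dots,r_k-r_{k+1}).$$
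Hence $\mathcal R_{k+1}=\operatorname{Span}(r_0)+B\mathcal R_k$, which is the recursion that generates the Krylov subspaces from $\mathcal R_0=\operatorname{Span}(r_0)$. The first decomposition holds because $\mathcal R_k\perp\mathcal W$. The second holds because $z-Hz\in\mathcal W$ and $AHz\perp\mathcal W$ for every $z$. ∎

The factor $H$ in the second decomposition cannot be dropped. Take $A=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, $m=0$, $w_0=s_0=(1,0)^*$, $x_{-1}=0$, and $b=(0,1)^*$. Then $r_0=b$ and $(w_0,Ar_0)=1$.

**3.3. The error bound.** The next theorem contains (1.2). Its proof rests on (2.3) and (3.2) and does not use Theorem 3.2.

THEOREM 3.3. *Under the hypotheses of section 2, let $q=(\sqrt{\kappa_1}-1)/(\sqrt{\kappa_1}+1)$. For every $k\ge0$, with the convention $q^0=1$,*
$$\|e_k\|_A\le\frac{2q^k}{1+q^{2k}}\,\|e_0\|_A\le2q^k\|e_0\|_A.$$

*Proof.* The case $k=0$ is trivial. For $k\ge1$ and $t\ne0$, put
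$$u(t)=e_0+\sum_{j=1}^{k-1}(t^{-j}+t^j)\,e_j+\tfrac12(t^{-k}+t^k)\,e_k.$$
The vectors $Au(t)$ and $Au(-t)$ are combinations of the orthogonal vectors $r_j\in\mathcal W^\perp$, with the same coefficients up to sign. They therefore have the same length, and (2.3) gives $\|u(t)\|_A\le\sqrt{\kappa_1}\,\|u(-t)\|_A$. For $q<t<1$ we have $(1-t)\sqrt{\kappa_1}\le1+t$, so
$$\|(1-t)u(t)\|_A\le\|(1+t)u(-t)\|_A.\tag{3.3}$$

To compute the two sides, let $d_i=e_i-e_{i+1}=\alpha_ip_i$. By (3.2), the vectors $d_0,\dots,d_{k-1},e_k$ are pairwise $A$-orthogonal. Substitute $e_j=d_j+\dots+d_{k-1}+e_k$ in $u(t)$. The coefficient of $d_i$ is the geometric sum $t^{-i}+\dots+t^i$, and that of $e_k$ is the mean of these sums for $i=k-1$ and $i=k$. Thus, for all $t\neq0$,
$$(1-t)u(t)=\sum_{i=0}^{k-1}(t^{-i}-t^{i+1})\,d_i+\tfrac12(1+t)(t^{-k}-t^k)\,e_k.$$
Replacing $t$ by $-t$ adds $4t$ to the squared coefficient of each $d_i$, and subtracts $t(t^{-k}-t^k)^2$ from that of $e_k$. By Pythagoras' theorem, (3.3) therefore says that
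$$(t^{-k}-t^k)^2\|e_k\|_A^2\le4\sum_{i=0}^{k-1}\|d_i\|_A^2=4\|e_0\|_A^2-4\|e_k\|_A^2.$$
This is $(t^{-k}+t^k)\|e_k\|_A\le2\|e_0\|_A$. Let $t$ decrease to $q$. ∎

For $k=1$ the theorem is Kantorovich's estimate, with factor $(\kappa_1-1)/(\kappa_1+1)$. To see the computation in numbers, take $k=2$, $\kappa_1=4$, and $t=q=1/3$. Then
$$u(t)=d_0+\tfrac{13}{3}d_1+\tfrac{80}{9}e_2,\qquad u(-t)=d_0-\tfrac73d_1+\tfrac{20}{9}e_2,$$
and
$$0\le4\|u(-t)\|_A^2-\|u(t)\|_A^2=3\Bigl(\|d_0\|_A^2+\|d_1\|_A^2-\tfrac{1600}{81}\|e_2\|_A^2\Bigr).$$
This gives $\|e_2\|_A\le\frac{9}{41}\|e_0\|_A$. The example shows what the weights are for: they give every $\|d_i\|_A^2$ the same multiplier, so that only the total decrease of the squared error remains.

## 4. Practical considerations

The proof is complete. For comparison with [5], we also recover two complements given there.

**4.1. Comparison with CG.** Let $Bz=\theta z$ with $\theta>0$ and $\|z\|=1$, and put $u=Hz$. Then $\|Au\|^2=\theta^2$ and $\|u\|_A^2=\theta$. So $\theta=\|Au\|^2/\|u\|_A^2$ lies between the extreme eigenvalues of $A$. Hence $\kappa_1$ is at most the condition number of $A$, and the factor in (1.2) is never worse than the classical one for CG.

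**4.2. Preconditioned version.** Let $M=LL^*$ be a symmetric positive definite preconditioner used for both systems. In exact arithmetic, the preconditioned method of [5, section 5.3], initialized with all of $w_0,\dots,w_m$, is Algorithm 1 for the matrix $L^{-1}A(L^*)^{-1}$. The variables are $L^*x_k$, $L^*p_k$, $L^*w_j$, and $L^{-1}r_k$. This substitution turns $B$ into $L^{-1}B(L^*)^{-1}$ and preserves the energy norm of the error. Theorem 3.2 then gives $\mathcal R_k=\mathcal K_k(AHM^{-1},r_0)$, and Theorem 3.3 holds with $\kappa_1$ formed from the nonzero eigenvalues of $M^{-1}B$.

## 5. Conclusion

In exact arithmetic, both parts of the theorem of Erhel and Guyomarc'h follow directly from the orthogonality relations of AugCG. Applying $H^*AH$ to the search space yields the Krylov recursion for the residuals. Alternating the signs in one weighted sum of errors yields the convergence bound. The same argument, with $\mathcal W=\{0\}$, $H=I$, and the term in $w_m$ omitted, proves the classical bound for CG with its usual rate and constant.
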